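\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TO}{\mathrm{Top}/\mathrm{O}}
\newcommand{\eps}{\varepsilon}

\title{Homeomorphic Encoders Can Be Twice Differentiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder trained by gradient descent should be differentiable, but a homeomorphic encoder need not have a differentiable inverse. We ask how much smoothness this freedom allows. We show that every homeomorphism between closed smooth manifolds of dimension $d\neq4$ is a uniform limit of $C^r$ homeomorphisms, for every $r<5/2$. Lipschitz regularity was known to be attainable, and $C^\infty$ regularity was known not to be. The result follows from an exact criterion. For $5\le m\le d$, one can approximate by $C^r$ homeomorphisms whose critical points all have corank at least $m$ if and only if the smoothing obstruction vanishes on the $\lfloor m-m/r\rfloor$-skeleton. We apply this to latent tori.
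\end{abstract}

\section{Introduction}

When data lies on a manifold, a faithful representation should preserve its topology. \citet{dHF} therefore ask for an encoder that maps the data manifold homeomorphically onto a latent manifold. They construct one from a Tietze extension and a metric projection, and point out that training also requires derivatives. Their concern is the projection, which is smooth near a smoothly embedded latent manifold. The Tietze extension, however, is only continuous, even on the data. This raises a question: \emph{if a homeomorphic encoder exists, is there a differentiable one, and how many derivatives can it have?}

Mollifying does not answer it, because it can destroy injectivity. In dimension at most three, homeomorphisms can be approximated by diffeomorphisms \citep{Mun}. In dimension at least five this holds only for those isotopic to a diffeomorphism \citep{KS,Mul}. An encoder is allowed to have critical points, which is enough to map any exotic sphere of dimension at least five onto the round one by a $C^\infty$ homeomorphism. It is not enough in general: \citet{SS} proved that in these dimensions a $C^\infty$ homeomorphism is isotopic to a piecewise linear (PL) one. The best general positive result that we know is the bi-Lipschitz approximation theorem of \citet{Sul}.

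We show that outside dimension four a $C^2$ encoder always exists. In particular, the theorem of Scharlemann and Siebenmann fails for $C^2$ homeomorphisms in every dimension $d\ge5$. Under a condition on the critical points, we determine the attainable exponents exactly.

Several ingredients have precedents. Differentiable maps that are critical along a fractal, yet not constant on it, go back to \citet{Whi}. \citet{BH} and \citet{KTW} precompose with such maps to smooth branched coverings, the latter using the snowflakes of \citet{DT}. Sard's theorem limits their exponents as it does ours. Folding one box into another is standard; see \citet{Gut}. Using compactness to reduce to finitely many local problems is an idea found in \citet{CK} and \citet{TV}. Our main new step is to smooth a homeomorphism off a skeleton, with scale-invariant bounds, while keeping it a product in all but a few directions along that skeleton. This makes the exponent independent of $d$.

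\section{Topology limits the smoothness of the encoder}

Let the data manifold $\X'$ be a closed connected smooth $d$-dimensional submanifold of a Euclidean space $\X$. Let $\M$ be a smooth latent manifold and $f:\X'\to\M$ a homeomorphism. We fix Riemannian metrics and take derivatives in normal coordinates. For real $r\ge1$, a map is $C^r$ if its derivatives of order $\lfloor r\rfloor$ are continuous and locally H\"older with exponent $r-\lfloor r\rfloor$. Smooth means $C^\infty$. Nothing beyond continuity is asked of the inverse of a $C^r$ homeomorphism.

\subsection{Results from smoothing theory}

Let $I=[0,1]$. A \emph{concordance} between two smooth structures on $X$ is a smooth structure on $X\times I$ that restricts to them at the ends. It can be taken to be a product near the ends. It is \emph{rel $Z$} if it is a product with $I$ near $Z\times I$. We use the following results, in which $X$, $Y$ and $\R^n$ are manifolds without boundary of dimension at least five and $Z$ is closed.

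\begin{description}
\item[(T1) Classification] \citep[Essays IV and V]{KS}. Smooth structures that agree with a given one near $Z$ are classified, up to concordance rel $Z$, by homotopy classes of maps $X\to\TO$ that are trivial near $Z$. This is natural for open subsets. The space $\TO$ is $2$-connected and has finite homotopy groups. Also, compactly supported diffeomorphisms of $\R^n$ fall into finitely many compactly supported smooth isotopy classes \citep{KM,Cerf}.

\item[(T2) Concordance implies isotopy] \citep[Essay I, \S4]{KS}. Let $\Gamma$ be a concordance rel $Z$ starting at $\Theta$, and let $U$ be a neighbourhood of a closed set $D$. There is an isotopy $k_t$ of $X\times I$ with $k_0=\id$ and $k_1^*\Gamma=\Theta\times I$ near $(Z\cup D)\times I$. It is fixed on $X\times0$, near $Z\times I$ and outside $U\times I$, and its displacement can be kept below any positive continuous function.

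\item[(T3) Product structure] \citep[Essay I, \S5]{KS}. Let $W\subseteq\R^s\times Y$ be open, with convex fibres over $Y$ that all contain $u_0$. A smooth structure on $W$ that is a product along $\R^s$ over a neighbourhood of $Z\subseteq Y$ is concordant to a product, rel the part of $W$ over $Z$. (The local product structure theorem gives this near $u_0\times Y$. The rest follows from (T1) by contracting the fibres.)

\item[(T4) Local contractibility] \citep{EK}. Let $K$ be a compact subset of an open set $U\subseteq\R^n$, let $Z'$ be a neighbourhood of $Z\subseteq\R^n$, and let $\eps>0$. Every embedding $U\to\R^n$ that fixes $Z'\cap U$ and is close enough to the inclusion agrees on $K$ with a homeomorphism of $\R^n$ that is supported in $U$, fixes $Z$, and is within $\eps$ of the identity. Also, sufficiently close homeomorphisms of closed manifolds are isotopic.

\item[(T5) Lipschitz approximation] \citep{Sul,TV}. A homeomorphism between closed smooth manifolds of dimension at least five is a uniform limit of bi-Lipschitz homeomorphisms.
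\end{description}

\subsection{The criterion}

For $d\ge5$, let $\kappa(f)\in[\X',\TO]$ classify the smooth structure pulled back from $\M$. By (T4) it is unchanged by small perturbations of $f$. It vanishes on the $q$-skeleton exactly when its pullback to every complex of dimension at most $q$ vanishes. We say that a $C^1$ map has \emph{kernel gap $m$} if at every point the kernel of its differential is zero or has dimension at least $m$.

\begin{thm}\label{thm:main}
Let $5\le m\le d$, $1\le r<\infty$ and $q=\lfloor m-m/r\rfloor$. Then $f$ is a uniform limit of $C^r$ homeomorphisms with kernel gap $m$ if and only if $\kappa(f)$ vanishes on the $q$-skeleton.
\end{thm}

\begin{proof}[Proof of necessity]
We may assume that $f$ itself is $C^r$ with kernel gap $m$. Let $B$ be its compact set of critical values. For a $C^r$ map on a $d$-manifold, the image of the points of rank at most $\varrho$ is null for Hausdorff measure of dimension $\varrho+(d-\varrho)/r$ \citep{Fed,Mor}. Taking $\varrho=d-m$ gives $\mathcal H^{d-q}(B)=0$.

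Choose a smooth family of diffeomorphisms $\vartheta_t$ of $\M$, with $t$ in a ball of $\R^N$, such that each map $t\mapsto\vartheta_t(x)$ is a submersion. Let $\Delta$ be an open simplex of dimension at most $q$ in a smooth triangulation of $\M$. The set of $(t,x)$ with $x\in\Delta$ and $\vartheta_t(x)\in B$ is locally $B\times\R^{N+\dim\Delta-d}$, so it is $\mathcal H^N$-null. Hence almost every $\vartheta_t$ moves the $q$-skeleton off $B$.

It follows that every map from a $q$-complex to $\X'$ is homotopic to one into $f^{-1}(\M\setminus B)$. There $f$ is a $C^1$ diffeomorphism, hence isotopic to a smooth one, and $\kappa(f)$ vanishes.
\end{proof}

Sufficiency is proved in Section~\ref{sec:exist}. It answers our question as follows.

\begin{cor}\label{cor:main}
Let $d\ne4$ and $1\le r<5/2$. Then $f$ is a uniform limit of $C^r$ homeomorphisms. Moreover, if $\M$ is smoothly embedded in a Euclidean space $\Y$ with metric projection $\phi$, there is a $C^r$ map $\xi:\X\to\Y$ such that $\psi=\phi\circ\xi$ is $C^r$ near $\X'$ and maps $\X'$ homeomorphically onto $\M$.
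\end{cor}

\begin{proof}
For $d\le3$ use \citet{Mun}. For $d\ge5$ take $m=5$. Then $q\le2$, and $\TO$ is $2$-connected. To obtain $\xi$, compose the $C^r$ homeomorphism with a tubular retraction onto $\X'$ and multiply by a cutoff function equal to $1$ near $\X'$.
\end{proof}

\section{Existence of the encoder}\label{sec:exist}

Assume that $\kappa(f)$ vanishes on the $q$-skeleton, and put
\[
a=d-q-1,\qquad p=m-q-1 .
\]
Then $0\le p\le a$ and $rp<m$. Increasing $r$ slightly, we may assume that it is not an integer.

We first make $f$ a diffeomorphism off an $a$-dimensional complex, in such a way that along each cell it is the identity in all but at most $p$ tangential coordinates. We then precompose with maps that are flat in the remaining tangential coordinates and the normal ones. There are at least $m$ of these, and $rp<m$ leaves room to be flat to order $r$.

Let $\omega$ be a positive function. A smooth embedding $w$ of codimension zero is \emph{controlled at scale $\omega$} on a set if, on that set,
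\[
\|(Dw)^{-1}\|\le C,\qquad \|D^sw\|\le C_s\,\omega^{1-s}\quad(s\ge1).
\]
A map $w$ is \emph{$C^r$-controlled at scale $\omega$} if the maps $z\mapsto (w(x+\omega(x)z)-w(x))/\omega(x)$ have uniformly bounded $C^r$ norms on some fixed ball. Both properties persist at smaller scales and under composition at comparable scales. The first also passes to inverses.

\subsection{Decomposing the manifold}

Take a smooth triangulation of $\X'$ with ordered vertex set $V$. Send the barycentre of each simplex to its indicator vector in $[0,1]^V$, and extend linearly over the barycentric subdivision. The image $P$ is a union of faces of $[0,1]^V$, which we call \emph{cubes}. It is a PL manifold, and with the sup metric it is bi-Lipschitz to $\X'$.

Put $t_v=\min(x_v,1-x_v)$. Let $\delta_j(x)$ be the $(j+1)$-st largest of the $t_v$, and let $\delta_{-1}=1/2$. For $j\ge0$, $\delta_j$ is the distance to the $j$-skeleton $P^j$.

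Let $\tau$ be an $i$-cube with $i\le a$, and let $V_\tau$ be its set of varying coordinates. Consider the points of $P$ with $0<x_v<1$ for $v\in V_\tau$ and with all other coordinates at distance less than $1/2$ from their values on $\tau$. They form the product of $(0,1)^{V_\tau}$ with an open cone on a PL sphere. So they have a bi-Lipschitz chart
\[
\chi_\tau=\big((x_v)_{v\in V_\tau},\,y\big),\qquad y\in\R^{d-i},\qquad |y|=\max_{v\notin V_\tau}t_v ,
\]
in which $y$ depends only on the coordinates outside $V_\tau$. Let $T=\min_{v\in V_\tau}t_v$, with $T=1/2$ if $i=0$. For $\Lambda\ge2$ define
\[
W_\tau(\Lambda)=\{T>\Lambda|y|\}.
\]
As $\tau$ ranges over the $i$-cubes, these sets partition $\{\delta_{i-1}>\Lambda\delta_i\}$. On $W_\tau(\Lambda)$ we have $T=\delta_{i-1}$ and $|y|=\delta_i$, and every $\delta_l$ with $l\ge i$ depends only on $y$.

Let $V_\tau'$ be $V_\tau$ without its first $p$ elements, so that $V'_\tau$ is empty if $i\le p$. We write points as $(u,z)$, where $u=(x_v)_{v\in V'_\tau}$ and $z$ collects the other coordinates. The \emph{fibres} of $W_\tau(\Lambda)$, on which $z$ is constant, are boxes centred at $u_0=(\frac12,\dots,\frac12)$. The \emph{slice} $u=u_0$ is a manifold of dimension $n$, where
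\begin{equation}\label{eq:dim}
b=\min(p,i),\qquad n=b+d-i\ge m,\qquad rb<n .
\end{equation}

Let $-1\le j\le a$. Let $O\subseteq P$ be open and meet each $W_\tau(\Lambda)$ with $\dim\tau\le j$ in a union of fibres. An object on $O$ is \emph{$j$-split} if, for some $\Lambda$, it has the following form on each of these intersections:
\begin{itemize}
\item a smooth structure is the product of the standard one in $u$ with one in $z$;
\item a self-homeomorphism is $(u,z)\mapsto(u,\gamma_\tau(z))$;
\item a bi-Lipschitz embedding $h$ into a smooth $d$-manifold is $e_\tau(u,h_\tau(z))$, where $h_\tau$ is a bi-Lipschitz embedding into $\R^n$ and $e_\tau$ is a smooth embedding controlled at scale $T$.
\end{itemize}
On $O\times I$ we count the last coordinate as part of $z$. We will use three observations.
\begin{enumerate}
\item[(a)] If $W_\tau(\Lambda)$ meets $W_\sigma(\Lambda')$ and $\dim\tau\le\dim\sigma$, then $V_\tau\subseteq V_\sigma$, since both sets index the largest $t_v$. Hence $V'_\tau\subseteq V'_\sigma$.
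\item[(b)] For structures and self-homeomorphisms the product form can be checked locally, since fibres are convex.
\item[(c)] A map that moves each $x$ by at most $\delta_j(x)/10$ sends $W_\tau(2\Lambda)$ into $W_\tau(\Lambda)$ when $\dim\tau\le j$. So pulling back by a $j$-split homeomorphism of this kind preserves $j$-split objects.
\end{enumerate}

\subsection{From smooth maps to controlled maps}

Smoothing theory gives no bounds on derivatives. The next lemma extracts them from the finiteness in (T1). Here $B_t\subset\R^n$ is the open ball of radius $t$ about $0$, and $A^t$ is the open $t$-neighbourhood of $A$.

\begin{lem}\label{lem:finite}
For $n\ge5$, $\eps,\theta\in(0,1)$ and $C\ge1$ there is $\eta>0$ with the following property. Let $w_\iota:B_9\to\R^n$ be a family of smooth embeddings, each within $\eta$ of a $C$-bi-Lipschitz map. Suppose that they are uniformly controlled at scale $1$ on $A_\iota^\theta\cap B_9$, for some sets $A_\iota\subseteq B_9$. Then there are diffeomorphisms $\gamma_\iota$, within $\eps$ of the identity and smoothly isotopic to it with compact support in $B_7$, such that the maps $w_\iota\gamma_\iota$ are uniformly controlled at scale $1$ on $A_\iota\cup B_2$.
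\end{lem}

\begin{proof}
We may partition the family into finitely many classes and treat each separately. Nothing will change outside $B_7$. So replace $A_\iota$ by the union of the closed cubes that meet $A_\iota\cap B_7$, in a grid of cubes of diameter $\theta/4$. There are finitely many such unions. We may therefore assume that all equal one set $A$, with uniform control on $A^{3\theta/4}$.

After translating the images, Arzel\`a--Ascoli lets us assume that the $w_\iota$ are within $3\eta$ of each other on $B_9$, and as $C^1$-close as we like on $A^{5\theta/8}$. Fix a member $w_0$. For small $\eta$, a degree argument shows that $e_\iota=w_\iota^{-1}w_0$ is defined on $B_8$, and it is within $5C\eta$ of the inclusion. By the inverse function theorem, on $A^{\theta/2}$ the $e_\iota$ are uniformly controlled and as $C^1$-close to the inclusion as we like.

Let $\zeta$ be a cutoff function supported in $A^{\theta/2}\cap B_6$ and equal to $1$ on $A^{\theta/4}\cap B_5$. The maps $\alpha_\iota=\id+\zeta\cdot(e_\iota-\id)$ are uniformly controlled diffeomorphisms, and $\alpha_\iota^{-1}e_\iota$ fixes $A^{\theta/4}\cap B_5$. By (T4) there are homeomorphisms $\beta_\iota$, supported in $B_5$ and fixing $A^{\theta/8}$, such that
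\[
w_\iota\alpha_\iota\beta_\iota=w_0\quad\text{on }B_4 .
\]
They are as close to the identity as we wish, provided $\eta$ is small in terms of $n$, $\theta$ and $C$.

Let $\Theta_\iota$ be the pullback of the standard structure by $\beta_\iota$. It is standard on the fixed open set $B_4\cup A^{\theta/8}\cup(\R^n\setminus\overline{B_5})$. Inside this set choose a closed set
\[
Z\supseteq B_3\cup A^{\theta/16}\cup(\R^n\setminus B_6)
\]
whose complement is the interior of a compact smooth manifold. By (T1) there are finitely many concordance classes rel $Z$. Partition again so that all $\Theta_\iota$ are concordant rel $Z$ to one of them, $\Theta_1$. By (T2) there are arbitrarily small homeomorphisms $k_\iota$ fixing $Z$ with $k_\iota^*\Theta_\iota=\Theta_1$. Then
\[
\gamma_\iota=\alpha_\iota\beta_\iota k_\iota\beta_1^{-1}
\]
is a diffeomorphism for the standard structure. It is supported in $\overline{B_6}$, and we can arrange that it is within $\eps/2$ of the identity. Near $A$ it equals $\alpha_\iota$. Near $\overline{B_2}$ we have $w_\iota\gamma_\iota=w_0\beta_1^{-1}$, which does not depend on $\iota$. This gives uniform control.

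Finally, each of the finitely many isotopy classes in (T1) has a representative supported in $B_{\eps/4}$. Precomposing $\gamma_\iota$ with one of these makes it isotopic to the identity and preserves uniform control.
\end{proof}

\subsection{Smoothing away from a skeleton}

Functions on $P$ are transported to other manifolds by the embedding $g$ under discussion.

\begin{lem}\label{lem:split}
Let $-1\le j\le a$, let $\omega$ be $\delta_j$ or $\delta_j-2\delta_{j+1}$, and let $O$ be a union of components of $\{\omega>0\}$. Let $g$ and $h$ be $j$-split embeddings of $O$, each into $\R^d$ or a closed manifold, that induce concordant smooth structures. For every $\eps>0$ there is a $j$-split bi-Lipschitz homeomorphism $\gamma$ of $P$ that fixes $P\setminus O$, moves points of $O$ by at most $\eps\omega$, and makes $h\gamma g^{-1}:g(O)\to h(O)$ a diffeomorphism controlled at scale $\omega$.
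\end{lem}

\begin{proof}
All sets are tacitly intersected with $O$. Put
\[
A_i(\Lambda)=\bigcup_{i<\dim\sigma\le j}W_\sigma(\Lambda),
\]
which is empty for $i\ge j$. Each of the three steps below runs through the \emph{levels} $i=j,j-1,\dots,p+1$, treats all $i$-cubes $\tau$ at once, and may enlarge $\Lambda$ between levels. Cubes of dimension at most $p$ impose no splitting condition on structures or self-homeomorphisms. Within $W_\tau(\Lambda)$, the sets $A_i(\cdot)$ are unions of fibres and $\omega$ is constant on fibres.

\medskip\noindent\emph{Lifting from a slice.}
A \emph{piece} is an isotopy $k_t$ of the slice of $W_\tau(\Lambda)$, with $k_0=\id$, that is supported in
\[
\{T\ge50\Lambda|y|\}\cap\{s\le|y|\le4s\}\setminus A_i(4\Lambda)
\]
for some $s>0$. Fix a smooth function $\zeta_0:\R\to I$ that is $0$ on $(-\infty,5]$ and $1$ on $[6,\infty)$. The \emph{lift} of the piece is
\[
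(u,z)\mapsto\big(u,k_{\zeta(u)}(z)\big),\qquad \zeta(u)=\prod_{v\in V'_\tau}\zeta_0\Big(\frac{t_v}{\Lambda s}\Big).
\]
The function $\zeta$ is smooth because $6\Lambda s<1/2$. The lift is a homeomorphism supported in $W_\tau(\Lambda)\setminus A_i(4\Lambda)$, and it equals $\id\times k_1$ on $W_\tau(6\Lambda)$.

It is also $j$-split, with constant $6\Lambda$. If $i<\dim\sigma\le j$, it is the identity on $W_\sigma(6\Lambda)$. If $\dim\sigma\le i$, then at a point of its support in $W_\sigma(6\Lambda)$ we have $V'_\sigma\subseteq V'_\tau$ by (a), and $t_v>6\Lambda\delta_i\ge6\Lambda s$ for $v\in V_\sigma$. So $\zeta$ is locally independent of these coordinates, and (b) applies. The same construction works on $O\times I$.

\medskip\noindent\emph{Step 1: a split concordance.}
Let $\Theta$ and $\Theta'$ be the structures induced by $g$ and $h$. Both are $j$-split. Let $\Gamma$ be a concordance between them that is a product near the ends. Suppose that $\Gamma$ has the product form over $W_\sigma(\Lambda)$ for $i<\dim\sigma\le j$.

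By (a) and (b), over $W_\tau(\Lambda)$ it is then a product in $u$ over $A_i(\Lambda)$ and near the ends of $I$. Apply (T3) to $W_\tau(\Lambda)\times(0,1)$, rel the part over the closure of $A_i(2\Lambda)$ and rel smaller collars of the ends. By (T2), the resulting product structure is the pullback of $\Gamma$ by a homeomorphism that fixes those sets. We take it so small that it extends by the identity to $O\times I$, and replace $\Gamma$ by its pullback. After the last level, $\Gamma$ is $j$-split.

\medskip\noindent\emph{Step 2: a split diffeomorphism.}
We now pull $\Gamma$ back to $\Theta\times I$ by $j$-split homeomorphisms. Suppose that $\Gamma$ is $j$-split and equals $\Theta\times I$ over $A_i(\Lambda)$. On the slice of $W_\tau(50\Lambda)$, apply (T2) rel the closure of $A_i(2\Lambda)$ in two rounds. The first treats the shells $2^{-l-1}\le|y|\le2^{-l}$ with $l$ even. The second treats those with $l$ odd, rel the even ones.

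Each round can be supported in disjoint, slightly larger shells, and taken so small that it extends by the identity. It is then a disjoint union of pieces. Pull $\Gamma$ back by their lifts. The result is $j$-split by (c), and equals $\Theta\times I$ over $A_{i-1}(100\Lambda)$. After the last level, apply (T2) on all of $O$, rel the closure of $A_p(2\Lambda)$.

Restricting the composite of these homeomorphisms to $O\times1$ gives a $j$-split diffeomorphism $w:(O,\Theta)\to(O,\Theta')$. For any prescribed $\eta_0>0$, it can be made to move points by at most $\eta_0\omega$.

\medskip\noindent\emph{Step 3: control.}
Suppose that $w$ is $j$-split and that $hwg^{-1}$ is controlled at scale $\omega$ on $A_i(\Lambda)$. On $W_\tau(\Lambda)$ the factors $e_\tau$ of $g$ and $h$ are controlled at scale $T\ge\omega$. So control of $hwg^{-1}$ there is equivalent to control of the map $h_\tau w_\tau g_\tau^{-1}$ between open subsets of $\R^n$.

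In the chart $g_\tau$, cover the slice of $W_\tau(100\Lambda)\setminus A_i(2\Lambda)$ by a locally finite family of balls centred on it, each of radius $c$ times the value of $\omega$ at its centre. Since $\omega$ is Lipschitz, for small $c$ a maximal packing gives such a cover whose ninefold enlargements fall into $\nu=\nu(d)$ families of disjoint balls. For small $c$, independently of $\Lambda$, these enlargements lie in $W_\tau(50\Lambda)\setminus A_i(4\Lambda)$, and $\omega$ and $|y|$ are nearly constant on each.

Rescale the enlargements to $B_9$, and apply Lemma~\ref{lem:finite} to one family after another, with $\theta=1/(8\nu)$. The bi-Lipschitz maps in that lemma are the rescalings of $h_\tau g_\tau^{-1}$. After $l$ families we have control within distance $(1-\frac{l}{2\nu})c\omega/2$ of the union of $A_i(2\Lambda)$ and the balls treated so far. In the end we have control on the whole slice of $W_\tau(100\Lambda)$.

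The isotopies supplied by Lemma~\ref{lem:finite} are smooth pieces. Their lifts are $j$-split diffeomorphisms of $(O,\Theta)$, and together they move points by $O(c\omega)$. Precomposing $w$ with them gives control on $A_{i-1}(100\Lambda)$. After the last level, apply the same covering argument in $g(O)$ to $O\setminus A_p(2\Lambda)$, with no lifting. These last changes fix $A_p(4\Lambda)$, so they are $j$-split. Now $hwg^{-1}$ is controlled everywhere.

Each use of Lemma~\ref{lem:finite} requires the displacement of the current slice map, or in the last stage that of $w$, to be small compared with $c\omega$. We therefore choose the numbers $c$ and the tolerances in reverse order, starting from the last stage and the last family. They do not depend on $\Lambda$ or on the control constants, so they can be fixed first and determine $\eta_0$.

Let $\gamma$ be $w$ extended by the identity. It is uniformly locally bi-Lipschitz on $O$, and it moves points by a small multiple of their distance to $P\setminus O$. Hence it is bi-Lipschitz on $P$.
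\end{proof}

\begin{cor}\label{cor:param}
For every $\eps>0$ there are $a$-split bi-Lipschitz homeomorphisms $g:P\to\X'$ and $h:P\to\M$ with these properties.
\begin{enumerate}
\item[(i)] The map $hg^{-1}$ is within $\eps$ of $f$. Off $g(P^a)$ it is a diffeomorphism controlled at scale $\delta_a$.
\item[(ii)] For every $i$-cube $\tau$ with $i\le a$, each of $\id\times g_\tau$ and $\id\times h_\tau$ is $\chi_\tau$ precomposed with a homeomorphism of $P$ that moves points by at most $\eps\delta_i$.
\end{enumerate}
\end{cor}

\begin{proof}
By (T5) there are bi-Lipschitz $g$ and $h$ with $hg^{-1}$ close to $f$. They are vacuously $(-1)$-split.

Suppose that $h$ is $j$-split with $j<a$. The components of $\{\delta_j>2\delta_{j+1}\}$ are the sets $W_\sigma(2)$ with $\dim\sigma=j+1$. Each is contractible, so any two smooth structures on it are concordant. By (a), $\chi_\sigma$ is a $j$-split embedding of it. Apply Lemma~\ref{lem:split} to $\chi_\sigma$ and $h$ on each component, and replace $h$ by $h\gamma$. The earlier factors $e_\tau$ are unchanged. The new factor $e_\sigma=h\gamma\chi_\sigma^{-1}$ is controlled at scale $T$ on $W_\sigma(3)$. So the new $h$ is $(j+1)$-split. Continue until $h$ is $a$-split, and treat $g$ in the same way.

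The set $P\setminus P^a$ deformation retracts onto the dual skeleton, which has dimension $d-a-1=q$. As $\kappa(hg^{-1})=\kappa(f)$, the maps $g$ and $h$ induce concordant structures on it. One more application of Lemma~\ref{lem:split}, with $\omega=\delta_a$, gives (i). Every change made after the $i$-cubes were treated moves points by an arbitrarily small multiple of $\delta_i$, which gives (ii).
\end{proof}

\subsection{Flattening a slice}

In this subsection $z=(x,y)\in\R^b\times\R^k$, where $k\ge1$, $n=b+k$ and $rb<n$. Let $U=\{|y|\le1\}$.

\begin{lem}\label{lem:fold}
There are $L>1$, $\lambda\ge\max(2,L^r)$ and a smooth time-dependent vector field, $\ZZ^b$-periodic and supported in $\{|y|<1\}$, whose time-one map $Q$ has the following property. The map $E=\lambda Q$ satisfies $\|DE\|<L$ on $E^{-1}U$ and $\|D(E^{-1})\|\le1/2$ on $U$.
\end{lem}

\begin{proof}
If $b=0$, take $L=3$, $\lambda=3^r$ and a radial $Q$ with $Q(y)=2y/\lambda$ for $|y|\le1/2$.

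Let $b\ge1$ and let $\mu$ be a large integer. In $\R/\ZZ\times[-\mu,\mu]$, draw an essential simple closed curve of length $\mu$, made of two vertical segments and two smooth U-turns of fixed shape. Thickening it by a fixed small width gives an embedding
\[
\R/\mu\ZZ\times[-1,1]\to\R/\ZZ\times[-\mu,\mu].
\]
Its singular values are bounded above and below independently of $\mu$, and it is isotopic to $(s,t)\mapsto(s/\mu,\mu t)$. By rescaling and passing to covers, we get embeddings
\[
\R/\ell\ZZ\times[-w,w]\to\R/(\ell/\mu)\ZZ\times[-\mu w,\mu w]
\]
with the same bounds whenever $\mu w$ divides $\ell$.

Start from $(\R/\mu^n\ZZ)^b\times[-1,1]^k$ and apply such an embedding once in each of the $bk$ planes $(x_i,y_l)$. Before each application, $\ell\ge\mu^{b+1}$ and $w\le\mu^{b-1}$ are powers of $\mu$, so the divisibility holds. The composite lands in $(\R/\mu^b\ZZ)^b\times[-\mu^b,\mu^b]^k$. Divide it by $\mu^b$, divide $y$ further by $2k$, and call the result $J$. Its singular values lie in $[\mu^{-b}/C,\,C\mu^{-b}]$, with $C$ independent of $\mu$.

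Put $\lambda=\mu^n$. The map $z\mapsto J(\lambda z)$ embeds $(\R/\ZZ)^b\times[-1/\lambda,1/\lambda]^k$ in $(\R/\ZZ)^b\times\{|y|<1\}$, where it is isotopic to the inclusion. By isotopy extension it extends to the time-one map of a compactly supported field. Let $Q^{-1}$ be the time-one map of the lifted field. Then $D(E^{-1})=DJ$ on $U$. Take $L=2C\mu^b$. Since $rb<n$, all the inequalities hold for large $\mu$.
\end{proof}

Put $Q_l(z)=\lambda^{-l}Q(\lambda^lz)$, so that $Q_{l-1}\cdots Q_0=\lambda^{-l}E^l$.

\begin{lem}\label{lem:flat}
The maps $\lambda^{-l}E^l$ and their inverses converge uniformly, to a homeomorphism $\Phi$ and its inverse. Off $S=\Phi^{-1}\{y=0\}$, the map $\Phi$ is a diffeomorphism. Suppose that $|F(z)-z|\le C|y|$ and that $F$ is $C^r$-controlled at scale $|y|$ off $\{y=0\}$. Then $G=F\circ\Phi$ is $C^r$-controlled at scale $1$, and $DG=0$ on $S$.
\end{lem}

The estimates are local: near a given point they use $F$ only within a fixed distance of that point.

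\begin{proof}
The map $Q$ has bounded displacement, so consecutive maps $\lambda^{-l}E^l$ differ by $O(\lambda^{-l})$. Consecutive inverses are $E^{-l}(\lambda^lz)$ and $E^{-l}Q^{-1}(\lambda^lz)$. They differ only if $\lambda^lz\in U$, and then by $O(2^{-l})$, because $E^{-1}$ contracts the convex set $U$ into itself. Off $\{y=0\}$ the sequence of inverses is locally eventually constant. This proves the first two claims.

The maps $F_l(z)=\lambda^lF(\lambda^{-l}z)$ satisfy the hypotheses with the same constants, and
\begin{equation}\label{eq:self}
G=\lambda^{-l}\,F_l\circ\Phi\circ E^l .
\end{equation}
Let $N(z)$ be the least $N\ge0$ with $E^Nz\notin E^{-1}U$, and let $\rho=L^{-N}$. Then $\rho$ vanishes exactly on $S$. Choose $c<1$ such that $\|DE\|\le L$ within distance $c$ of $E^{-1}U$. For $l\le N(z)$ we have
\begin{equation}\label{eq:iter}
\|D^sE^l\|\le C_sL^{sl}\quad\text{on }B(z,cL^{-l}).
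\end{equation}
For $s=1$, this holds because $E^i$ maps the ball into $B(E^iz,cL^{i-l})$ for $i\le l$. For $s\ge2$, the chain rule and induction on $s$ give $\|D^sE^{i+1}\|\le L\|D^sE^i\|+C'_sL^{si}$, and we sum a geometric series.

Let $z'\in S$ and $|z-z'|<cL^{-l}$. Then $E^lz$ is within $c$ of $E^lz'\in U$. This implies $N(z)\ge l-1$, because $E^{-1}$ maps $\{|y|\le2\}$ into $U$. Also $F_l\circ\Phi$ has bounded displacement on $\{|y|\le2\}$, so \eqref{eq:self} gives $|G(z)-G(z')|\le C\lambda^{-l}$. Hence, for $z$ near $z'\in S$,
\begin{equation}\label{eq:near}
\rho(z)\le C|z-z'|,\qquad |G(z)-G(z')|\le C|z-z'|^r .
\end{equation}

Now let $z\notin S$ and $l=N(z)$. On a ball of fixed radius about $E^lz$ we have $\Phi=Q$, and $|y|\ge1/(2\lambda)$ on its image. So $F_l\circ\Phi$ is uniformly $C^r$-controlled at scale $1$ there. Write $s_0=\lfloor r\rfloor$. By \eqref{eq:self} and \eqref{eq:iter},
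\begin{equation}\label{eq:far}
\|D^sG(z)\|\le C\rho(z)^{r-s}\qquad(1\le s\le s_0),
\end{equation}
and $D^{s_0}G$ has uniformly bounded $(r-s_0)$-H\"older seminorm on $B(z,c'\rho(z))$, for a fixed $c'>0$.

By \eqref{eq:near} and \eqref{eq:far}, $G$ is $C^{s_0}$ and its derivatives of orders $1,\dots,s_0$ vanish on $S$. It remains to check the H\"older bound for pairs with $|z-z'|\ge c'\max(\rho(z),\rho(z'))$. For these it follows from \eqref{eq:far} at both points.
\end{proof}

\subsection{Assembling the encoder}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
Take $g$ and $h$ from Corollary~\ref{cor:param}. For $j=a,a-1,\dots,-1$ we construct a $j$-split homeomorphism $H_j$ of $P$, moving points by an arbitrarily small multiple of $\delta_j$, such that off $g(P^j)$ the map
\[
f_j=hH_jg^{-1}
\]
is $C^r$-controlled at scale $\delta_j$ and has kernel gap $m$. We start with $H_a=\id$. Since $P^{-1}$ is empty, $f_{-1}$ is the required approximation.

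Suppose that $H_j$ is given, with $j\ge0$. Let $\tau$ be a $j$-cube, and let $e$ and $e'$ be the smooth factors of $g$ and $h$ at $\tau$. We work in the coordinates given by $e$. By (ii), $T$ and $|y|$ in these coordinates agree with $\delta_{j-1}$ and $\delta_j$ up to a factor of $2$. On a region $\{T>\Lambda_0|y|\}$ we have
\[
e'^{-1}f_je=(\id\times h_\tau)\,H_j\,(\id\times g_\tau)^{-1}=\id\times F .
\]
Here $|F(z)-z|\le C|y|$, and $F$ is $C^r$-controlled at scale $|y|$. By \eqref{eq:dim}, Lemmas~\ref{lem:fold} and~\ref{lem:flat} apply in the variable $z$.

We must cut $\Phi$ off near the boundary of $\tau$. Take $\Lambda$ large. For each $l$ with $12\Lambda\lambda^{-l}\le1/2$, multiply the vector field generating $\id\times Q_l$ by
\[
\prod_{v\in V_\tau}\zeta_0\Big(\frac{t_v}{\Lambda\lambda^{-l}}\Big),
\]
and let $\tilde Q_l$ be the time-one map. It moves points by $O(\lambda^{-l})$ and is supported where $|y|\le\lambda^{-l}\le T/(5\Lambda)$. Let $\tilde\Phi$ be the infinite composition of the $\tilde Q_l$, applied in order of increasing $l$. It moves points by $O(T/\Lambda)$, with a constant independent of $\Lambda$.

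Consider the ball of radius $T_0/4$ about a point where $T=T_0>0$. For large $\Lambda$, its points stay in $\{T_0/2\le T\le2T_0\}$ throughout the composition. So on this ball the factors with $5\Lambda\lambda^{-l}\ge2T_0$ are trivial, and those with $12\Lambda\lambda^{-l}\le T_0$ are unaffected by the cutoff. Only boundedly many factors lie in between. Thus on the ball
\begin{equation}\label{eq:local}
\tilde\Phi=(\id\times\Phi_l)\circ R,\qquad \Phi_l(z)=\lambda^{-l}\Phi(\lambda^lz),
\end{equation}
where $\lambda^{-l}$ is comparable to $T_0/\Lambda$ and $R$ is a diffeomorphism controlled at scale $T_0$. From here on, constants may depend on $\Lambda$. The inverse partial compositions converge by the same description, so $\tilde\Phi$ is a homeomorphism.

Transport $\tilde\Phi$ to $P$ by $\id\times g_\tau$. Do this for all $j$-cubes, and extend by the identity to a homeomorphism $H$ of $P$. It moves points by an arbitrarily small multiple of $\delta_{j-1}$.

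It is also $(j-1)$-split. Let $\dim\sigma<j$, and let $\Lambda'$ be large. At a point of $W_\sigma(\Lambda')$ in the support of $\tilde\Phi$, we have $V'_\sigma\subseteq V'_\tau$ and $t_v>\Lambda'\delta_{j-1}$ for $v\in V'_\sigma$. Only factors with $\Lambda\lambda^{-l}\le T$ act near this point. Their cutoffs are therefore independent of these coordinates, and (b) applies.

Set $H_{j-1}=H_jH$. Where $\delta_j$ is comparable to $\delta_{j-1}$ and $H$ is trivial, the old bounds suffice. Near the support of $\tilde\Phi$, which includes a conical neighbourhood of the open cube for this purpose, \eqref{eq:local} gives
\[
f_{j-1}=e'\circ\big(\id\times(F\circ\Phi_l)\big)\circ R\circ e^{-1}
\]
on $\{|y|\le T/\Lambda\}$. By Lemma~\ref{lem:flat}, rescaled, this map is $C^r$-controlled at scale $T$. At points that $H$ sends into $P^j\setminus P^{j-1}$, the differential of $F\circ\Phi_l$ vanishes, so the kernel of $Df_{j-1}$ has dimension $n\ge m$. At the other points off $g(P^{j-1})$, the map $f_{j-1}$ is $f_j$ precomposed with a local diffeomorphism. This completes the induction.
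\end{proof}

\section{Application to the torus}

The latent space of $d$ joint angles is the torus $\M=(S^1)^d$. For every $d\ge5$ there is a smooth manifold $\X'$ that is homeomorphic but not PL homeomorphic to it \citep{Wall,KS}. We compare three kinds of encoder for such data.

\paragraph{Smooth encoders:}
By \citet{SS}, none is homeomorphic. This rules out every network with smooth activations followed by a projection that is smooth near the encoded data.

\paragraph{Twice differentiable encoders:}
By Corollary~\ref{cor:main}, the homeomorphic ones are uniformly dense among all homeomorphisms $\X'\to\M$.

\paragraph{Encoders with kernel gap $m\ge5$:}
For any homeomorphism $f$, the image of $\kappa(f)$ in $[\X',\mathrm{Top}/\mathrm{PL}]=H^3(\X';\ZZ/2)$ is nonzero, since otherwise $f$ would be isotopic to a PL homeomorphism \citep{KS}. Restriction to the $3$-skeleton is injective on $H^3$. So $\kappa(f)$ vanishes on the $2$-skeleton and not on the $3$-skeleton. By Theorem~\ref{thm:main}, for $5\le m\le d$ a homeomorphic $C^r$ encoder of this kind exists exactly when
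\[
r<\frac{m}{m-3}.
\]
For $m=5$ the threshold is $5/2$. For $m=d$, where the differential is everywhere invertible or zero, it is $d/(d-3)$, which tends to $1$ as $d$ grows. Critical points of intermediate rank are therefore necessary for an exponent above $1$ that is independent of the dimension.

\section{Conclusions and future work}

For closed smooth data and latent manifolds of dimension other than four, asking a homeomorphic encoder for two derivatives imposes no further topological constraint. Asking for infinitely many does. Among encoders with a given kernel gap $m\ge5$, we found the exact range of exponents.

Three questions remain open here. Without a kernel gap we have not shown that $5/2$ is optimal; by Theorem~\ref{thm:main}, any improvement must use critical points of corank at most four. Dimension four is not covered, because the smoothing theory that we use fails there. Finally, our results concern the function to be learned. A small perturbation of a map with critical points need not be injective, so whether a given finite network represents a homeomorphic encoder exactly is a separate problem.

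\end{document}
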